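# The Price of an Adaptive Penalty in Hard-Thresholding Pruners

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Zuo and Pan (2025) prune a layer by running $\ell_0$-penalized iterative hard thresholding (IHT), or its monotone accelerated version (mAIHT), from the dense weights. Their risk bounds assume a constant penalty, whereas their pruner adapts the penalty to reach a target sparsity. We study the worst-case ratio between the calibration error of these methods and the optimal error at the same sparsity.

With a constant penalty and restricted isometry constant $\delta$, the worst ratio at limit points is exactly $\big(\frac{2-\delta}{2-3\delta}\big)^2$ for $\delta<2/3$, and is unbounded otherwise. When the step-scaled Gram matrix has spectrum in $[1/\kappa,1)$, the answer depends on the penalty schedule. A constant penalty gives exactly $\kappa$. A nondecreasing penalty gives at most $(3\kappa)^{20\kappa}$ for IHT, and for large $\kappa$ it can give $e^{\Omega(\kappa)}$ for both methods. Over convergent runs of the adaptive rule that settle at the target sparsity, the worst ratio of either method is exactly $\big(\frac{\kappa+1}{3-\kappa}\big)^2$ for $\kappa<3$, and is unbounded for $\kappa\ge3$.

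## 1. Introduction

Large language models are commonly pruned one layer at a time, by seeking a sparse weight matrix that reproduces the dense layer on calibration data (Frantar & Alistarh, 2023). Many pruners remove weights gradually, so that the remaining weights can compensate (Zhu & Gupta, 2017; Benbaki et al., 2023).

Wen et al. (2025) obtain gradual pruning from an $\ell_0$ penalty. They start IHT or mAIHT at the dense weights, raise the penalty while too many weights remain, and lower it when too few remain. For a *constant* penalty, they bound the risk by $C^2$ times the optimal risk, plus vanishing terms. Their IHT bound has $C=3/(1-2\delta)$ and requires a restricted isometry constant $\delta<1/2$. Their mAIHT bound has $C\ge5$ and requires $\delta<0.3478\ldots$. This leaves open both the best constant and the behavior of the adaptive algorithm.

Earlier analyses mostly concern recovery of a sparse signal (Blumensath & Davies, 2009; Zhao & Luo, 2020) or comparison with a much sparser vector (Jain et al., 2014; Liu & Barber, 2020). For the second problem, Axiotis & Sviridenko (2022) exhibit bad fixed points of IHT, and Lin et al. (2026) prove a conditional lower bound for all efficient algorithms. Cartis & Thompson (2015) derive recovery guarantees from fixed-point conditions, an approach we also use. Elesedy et al. (2020) give sufficient conditions for iterative magnitude pruning to succeed in linear models. These results do not determine which fixed points can be *reached from the dense weights*. We show that this depends strongly on how the penalty moves.

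Our contributions are the following. Here $\kappa$ is the conditioning parameter of Section 2.1, and all errors are measured on the calibration data.

1. **Constant penalty.** Under the restricted isometry hypothesis of Wen et al., the optimal constant for both methods is $C=(2-\delta)/(2-3\delta)$, and the optimal threshold is $\delta=2/3$. For full-rank designs, the optimal ratio is $\kappa$.

2. **Nondecreasing penalty.** IHT has ratio at most $(3\kappa)^{20\kappa}$ in every dimension. For large $\kappa$, we construct a layer on which both adaptive algorithms never lower the penalty and have ratio $e^{\Omega(\kappa)}$. Gradual pruning can therefore be exponentially worse than one-shot magnitude pruning.

3. **Adaptive penalty.** Over runs that settle at the target sparsity, the worst ratio of both algorithms is exactly $\big(\frac{\kappa+1}{3-\kappa}\big)^2$ for $\kappa<3$ and is unbounded for $\kappa\ge 3$. For $\kappa>3$, it can grow linearly with the number of weights.

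The examples in items 2 and 3 use the initialization and penalty update of Wen et al., 50% sparsity, and normalized features.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|w\|_0$ for the size of $\mathrm{Supp}(w)$, and $\|x\|_M^2=x^\top Mx$. The operator $\mathrm H_\tau$ sets to zero all entries of absolute value at most $\tau$.

## 2. Model and Algorithms

### 2.1. Model formulation

Let $\widehat W\in\mathbb R^{d_1\times d_2}$ be the dense weights, $X$ the calibration matrix, and $\alpha<1/\|X\|^2$ the step size. Stack the columns of each weight matrix into a vector of length $D=d_1d_2$, and put $A=\alpha I_{d_2}\otimes X^\top X$. Then $0\preceq A\prec I$, and every such matrix arises with $d_2=1$. Define

$$Q(w)=\|w-\hat w\|_A^2=\alpha\|XW-X\widehat W\|_F^2,\qquad \mathrm{OPT}_s=\min_{\|x\|_0\le s}Q(x).$$

The *ratio* of $w$ is $Q(w)/\mathrm{OPT}_s$, with $0/0=1$. For $\kappa>1$, an instance is *$\kappa$-conditioned* if $A\succeq I/\kappa$. The smallest such $\kappa$ tends to the condition number of $X^\top X$ as $\alpha$ tends to $1/\|X\|^2$.

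### 2.2. IHT and mAIHT

A penalty $\lambda$ corresponds to the threshold $\tau=\sqrt{2\alpha\lambda}$. The rescaled objective and the gradient step are

$$\mathcal L_\tau(w)=Q(w)+\tau^2\|w\|_0,\qquad G(w)=w-A(w-\hat w).$$

Start from $w^0=w^1=z^1=\hat w$. Put $t_0=0$ and $t_{k}=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$. For $k\ge1$, let

$$y^k=w^k+\frac{t_{k-1}}{t_k}(z^k-w^k)+\frac{t_{k-1}-1}{t_k}(w^k-w^{k-1}),\tag{1}$$

$$v^{k+1}=\mathrm H_{\tau_{k+1}}(G(w^k)),\qquad z^{k+1}=\mathrm H_{\tau_{k+1}}(G(y^k)).$$

IHT takes $w^{k+1}=v^{k+1}$. The mAIHT method, which follows Li & Lin (2015), takes whichever of the two *candidates* $v^{k+1},z^{k+1}$ has smaller $\mathcal L_{\tau_{k+1}}$. Ties go to $z^{k+1}$.

**Definition 2.1.** Let $g=A(w-\hat w)$. The vector $w$ is a *fixed point* at threshold $\tau$ if $g_i=0$ and $|w_i|\ge\tau$ on $\mathrm{Supp}(w)$, and $|g_i|\le\tau$ elsewhere.

For a constant threshold, every accumulation point of either method is a fixed point (Wen et al., 2025, Theorem 3.3).

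### 2.3. The adaptive rule

Given a target support size $s$, Algorithm 1 of Wen et al. takes $\tau_1$ to be the $0.01$-quantile of the values $|\hat w_i|$ and sets

$$\tau_{k+1}^2=\tau_k^2\Big(1+\frac{\|w^k\|_0-s}{D}\Big).\tag{2}$$

**Definition 2.2.** A run with rule (2) *settles* if $w^k$ converges and $\|w^k\|_0=s$ for all large $k$.

The limit of a settled run is a fixed point with $s$ nonzero entries (Appendix A), so it minimizes $Q$ on its support. The final projection and refitting steps of their algorithm therefore cannot improve it.

## 3. Theoretical Analysis

Define

$$\Gamma(\kappa)=\Big(\frac{\kappa+1}{3-\kappa}\Big)^2\quad(1<\kappa<3),\qquad \Gamma(\kappa)=\infty\quad(\kappa\ge3).$$

### 3.1. Constant penalty

Since $A\prec I$, the restricted isometry hypothesis of Wen et al. amounts to

$$\|x\|_A^2\ge(1-\delta)\|x\|^2\quad\text{whenever }\|x\|_0\le s+s^*,\tag{3}$$

where $s^*\ge s$ is the support size of the limit.

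**Theorem 3.1 (Sharp restricted isometry bound).** *Let $\delta\in(0,1)$ and $\kappa=1/(1-\delta)$.*

1. *If $\delta<2/3$ and (3) holds, then every fixed point $w^*$ with $\|w^*\|_0=s^*\ge s$ satisfies*
$$Q(w^*)\le\Gamma(\kappa)\,\mathrm{OPT}_s=\Big(\frac{2-\delta}{2-3\delta}\Big)^2\mathrm{OPT}_s .$$
2. *For every $R<\Gamma(\kappa)$, there is an instance satisfying (3) with $s=s^*=1$ on which IHT and mAIHT, with a constant threshold, converge to a point of ratio greater than $R$.*

The optimal constant tends to $1$ as $\delta\to0$, and it is the same with and without acceleration.

In pruning, $s$ counts the entries of the whole matrix, so usually $s+s^*\ge d_1$. Condition (3) then applies to every vector supported on one column, and is equivalent to $A\succeq(1-\delta)I$. In this regime the dense initialization gives a much stronger bound.

**Proposition 3.2 (Full rank).** *On a $\kappa$-conditioned instance with a constant threshold, every iterate of IHT or mAIHT with $\|w^k\|_0\ge s$ satisfies $Q(w^k)\le\kappa\,\mathrm{OPT}_s$. No smaller factor is valid, even in the limit.*

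This is the elementary guarantee for magnitude pruning, combined with descent. It is the benchmark for the next two theorems.

### 3.2. Nondecreasing penalty

**Theorem 3.3 (Exponential cost of gradual pruning).**

1. *On a $\kappa$-conditioned instance with any positive nondecreasing thresholds, every IHT iterate with $\|w^k\|_0\ge s$ satisfies*
$$Q(w^k)\le(3\kappa)^{20\kappa}\,\mathrm{OPT}_s .$$
2. *There are absolute constants $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$, there is a $\kappa$-conditioned instance with $s=D/2$ on which IHT and mAIHT with rule (2) have nondecreasing thresholds and settle at a point of ratio at least $e^{c\kappa}$.*

For IHT, this determines the logarithm of the worst ratio up to a factor $O(\log\kappa)$. The exponential loss occurs even though the threshold moves slowly, the weights are nearly refitted between pruning events, and pruned weights may return.

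### 3.3. Adaptive penalty

Rule (2) can also overshoot the target and then lower the threshold. One overshoot can remove the whole benefit of the dense initialization.

**Theorem 3.4 (Exact ratio of the adaptive algorithms).** *Fix $\kappa>1$ and either IHT or mAIHT.*

1. *The supremum of the limiting ratio over settled runs on $\kappa$-conditioned instances is $\Gamma(\kappa)$. This remains true under the restriction $s=D/2$.*
2. *If $\kappa>3$, there are settled runs on $\kappa$-conditioned instances with $s=D/2$, arbitrarily large $D$, and limiting ratio at least $c_\kappa D$, where $c_\kappa>0$.*

In the worst case, the adaptive algorithms are therefore no better than an arbitrary fixed point. The proofs are in Appendices B and C.

## 4. Worst-Case Examples

### 4.1. Common setup

Our examples have $d_2=1$. Coordinates are divided into groups on which $\hat w$ is constant. We specify $Q$ on group-constant vectors and let $A$ act as a scalar $\pi$ on their orthogonal complement. All iterates are then group-constant. We write $e=w-\hat w$, and a group subscript denotes the common value on that group.

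**Padding.** We first build a *core* with $D_0$ coordinates and target $s_0$. For even $D\gg D_0$, we add two kinds of decoupled coordinates, each with $A_{ii}=\pi$:

- $D/2-s_0$ weights larger than every threshold that occurs;
- $D/2-D_0+s_0$ weights equal to $1/D$.

With $s=D/2$, we have $\tau_1=1/D$. The first step permanently removes the small weights, at a total cost of at most $1/D$. Afterwards (2) reads

$$\tau_{k+1}^2/\tau_k^2=1+(\text{core support size}-s_0)/D.\tag{4}$$

Thus the threshold moves arbitrarily slowly when $D/D_0$ is large.

**Normalization.** Suppose $A$ has spectrum in $[\mu,\nu]$. Duplicate every coordinate. Let the new matrix act as $A$ on vectors $(x,x)$ and as $(\mu+\nu)I-\mathrm{Diag}(A)$ on vectors $(x,-x)$. Its diagonal is constant and its spectrum lies in $[\mu,\nu]$. The iterates are duplicated and the ratio does not decrease. Hence the examples in Theorems 3.3 and 3.4 can be given unit-norm columns of $X$.

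### 4.2. A ratchet

Fix a large absolute integer $m$, and put $\varepsilon=m^{-1/2}$, $q=1+\varepsilon$ and $h_j=q^j$. For $J\ge2$, the core has:

- a *body* $B$ of $N=2mJ$ coordinates, with weight $2$;
- *feet* $F_1,\dots,F_J$ of one coordinate each, with weight $2$;
- *triggers* $T_1,\dots,T_J$ of $m$ coordinates each, where $T_j$ has weight $h_j$.

Set $\pi=1/2$, $s_0=N+J-1$ and $e_{T_{J+1}}=0$. Define

$$Q=\varepsilon^2e_B^2+(1-\varepsilon)\sum_{j=1}^J\ell_j^2+\frac m2\sum_{j=1}^Je_{T_j}^2,\qquad \ell_j=e_{F_j}-e_B-2e_{T_j}+\frac2q e_{T_{j+1}}.\tag{5}$$

A good solution deletes part of the body. The algorithms instead delete the triggers, one at a time. Deleting $T_j$ drives $F_j$ to zero and revives $F_{j-1}$. With $F_j$ held at zero, the term $\ell_j^2$ pulls the body up to about $2h_j$. The body thus stays ahead of the threshold, which grows exponentially in $J$, while the conditioning grows only linearly in $J$.

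### 4.3. A bistable pair and a steering loop

**Lemma 4.1.** *Let $\kappa>1$ and $R<\Gamma(\kappa)$. There are $p\ge0.65$, $r>0$ and $a\in\mathbb R^2$ such that $1/\kappa<p-r$, $p+r<1$ and, with $\Delta=p^2-r^2$,*

$$0\le a_1<1<a_2,\qquad \Delta a_2/p<1<a_1+ra_2/p,\qquad a_2^2>Ra_1^2.\tag{6}$$

*If $\kappa>3$, one can take $a_1=0$.*

*Proof.* Start from $p=(1+\mu)/2$ and $r=(1-\mu)/2$, so that $\Delta=\mu$.

For $\kappa<3$, take $\mu=1/\kappa$ and $a=(1-r/\mu,\ p/\mu)$. Then $a_2^2/a_1^2=\Gamma(\kappa)$, and the two middle inequalities of (6) hold with equality. Slightly decrease $r$ and $a_2$ and increase $a_1$ to make everything strict. The case $\kappa=3$ follows by letting $\kappa\uparrow3$.

For $\kappa>3$, take $\max(0.3,1/\kappa)<\mu<1/3$, so that $r>\Delta$. Choose $a_1=0$ and $p/r<a_2<p/\Delta$, then slightly decrease $r$. ∎

Let $A_0=\begin{pmatrix}p&r\\ r&p\end{pmatrix}$, with dense weights $a$. At threshold $1$, both

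$$w^{\rm good}=(0,\ a_2+ra_1/p)\qquad\text{and}\qquad w^{\rm bad}=(a_1+ra_2/p,\ 0)$$

are fixed points. Their errors are $\Delta a_1^2/p$ and $\Delta a_2^2/p$, respectively.

For Theorem 3.4, we couple this pair weakly to large trigger groups. The triggers are all deleted in one step, which causes an overshoot. As the threshold falls, they return one at a time and move the force on the pair around a closed loop. The force ends where it began, but the pair has moved from $w^{\rm good}$ to $w^{\rm bad}$.

## 5. Conclusion

The constant-penalty bounds of Wen et al. can be improved to the sharp forms in Section 3.1. The full-rank bound does not survive a moving penalty. Raising the penalty gradually can cost a factor exponential in $\kappa$, and the two-sided rule has no dimension-free guarantee once $\kappa\ge3$.

These are worst-case statements about fixed calibration matrices. The adaptive examples use equal weights within groups, step sizes near $1/\|X\|^2$, and far more iterations than are run in practice. We have not closed the factor $\log\kappa$ in the exponent of Theorem 3.3, and we have not extended its upper bound to mAIHT.

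## A. Technical Lemmas

Put $M=I-A\succ0$. Arguments that cover both methods are written for mAIHT. For IHT, omit the statements about $y^k$ and $z^k$.

The first lemma is the surrogate inequality of Blumensath & Davies (2008).

**Lemma A.1.** *If $w^+=\mathrm H_\tau(G(w))$, then for every $x$,*

$$\mathcal L_\tau(w^+)+\|w^+-w\|_M^2\le\mathcal L_\tau(x)+\|x-w\|_M^2.$$

*Proof.* Up to a constant, the right side is $\|x-G(w)\|^2+\tau^2\|x\|_0$, which $w^+$ minimizes. ∎

In a settled run, the threshold is eventually a constant $\tau$. If $\tau=0$, all iterates equal $\hat w$. Otherwise, Lemma A.1 with $x=w^k$ gives $\sum_k\|v^{k+1}-w^k\|_M^2<\infty$. So $v^{k+1}$ and $w^k$ have the same limit. Their nonzero entries exceed $\tau$ in absolute value, so they eventually have the support of that limit. Passing to the limit in $v^{k+1}=\mathrm H_\tau(G(w^k))$ shows that it is a fixed point with $s$ nonzero entries.

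Part (b) of the next lemma uses the potential function of Beck & Teboulle (2009).

**Lemma A.2 (Fixed support).** *Let $A\succeq I/\kappa$, and let $w_S$ minimize $Q$ among vectors supported in $S$. Suppose that $k_0\ge2$, that $w^{k_0-1},w^{k_0},z^{k_0}$ are supported in $S$ and lie within distance $r_0$ of $w_S$, and that $v^k,z^k$ have support $S$ for $k_0<k\le k_1$. There are $C$ and $\beta<1$, depending only on $\kappa$, such that for $k_0\le k\le k_1$:*

*(a) $Q(w^k)$ is nonincreasing, and $\|w^k-w_S\|+\|y^k-w_S\|\le C\beta^{k-k_0}r_0$.*

*(b) $\|y^k-w^k\|\le\sqrt{Q(w^{k_0})-Q(w_S)}+\|z^{k_0}-w^{k_0-1}\|+Cr_0/t_k$.*

*Proof.* (a) Both candidates are projected gradient steps with the same support, so the one with smaller $Q$ is selected. Hence $E_k=Q(w^k)-Q(w_S)$ satisfies $E_{k+1}\le(1-1/\kappa)^2E_k$. By (1),

$$\|y^k-w_S\|\le\|z^k-w_S\|+\|w^k-w_S\|+\|w^{k-1}-w_S\|.$$

Together with $\|z^{k+1}-w_S\|\le(1-1/\kappa)\|y^k-w_S\|$, this gives geometric decay.

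(b) On vectors supported in $S$, the function $Q(x)+\|x-y^k\|_M^2$ has Hessian $2I$ and minimizer $z^{k+1}$. Therefore

$$Q(z^{k+1})+\|z^{k+1}-x\|^2\le Q(x)+\|y^k-x\|^2.$$

Put $u^k=w^{k-1}+t_{k-1}(z^k-w^{k-1})$, so that $y^k-w^k=(u^k-w^k)/t_k$. Take $x=w^k+(w_S-w^k)/t_k$ and multiply by $t_k^2$. Convexity and $t_k^2-t_k=t_{k-1}^2$ give

$$t_k^2E_{k+1}+\|u^{k+1}-w_S\|^2\le t_{k-1}^2E_k+\|u^k-w_S\|^2.$$

Thus $\|u^k-w_S\|\le t_{k_0-1}\big(\sqrt{E_{k_0}}+\|z^{k_0}-w^{k_0-1}\|\big)+r_0$. Now use (a) and divide by $t_k$. ∎

**Lemma A.3 (One coordinate).** *Let $0<b\le0.35$ and $p=1-b$. Consider the scalar recursion*

$$z^+=by+\phi,\qquad w^+\in\{bw+\phi,\ z^+\},\qquad y^+=w^++z^+-w.$$

*Put $\bar w=\phi/p$ and $V=p(w-\bar w)^2+b(y-w)^2$. Then $V^+\le V/2$ for either choice of $w^+$, and*

$$\max\{|w-\bar w|,|y-\bar w|\}\le\sqrt{V/(bp)}.$$

*Additive errors of size $\zeta$ in each step increase the resulting bound on $\sqrt V$ by $O(\zeta)$, uniformly in time.*

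*Proof.* Shift so that $\bar w=0$, and put $d=y-w$. Then $d^+=bd-pw$. If $w^+=z^+$, expanding gives $V^+=bV$. Otherwise, $(bd-pw)^2\le V$ gives $V^+\le(b^2+b)V\le V/2$. The second claim follows from the Cauchy–Schwarz inequality. The last holds because $\sqrt V$ is a norm that contracts at each step. ∎

## B. Proofs of the Upper Bounds

### B.1. Proof of Theorem 3.1(1)

Let $x$ attain $\mathrm{OPT}_s$, and restrict to the coordinates $U=\mathrm{Supp}(w^*)\cup\mathrm{Supp}(x)$. By (3), the principal submatrix $A_U$ has spectrum in $[1/\kappa,1]$. On $\mathbb R^U$ we can write $Q(w)=c_0+\|w-\bar w\|_{A_U}^2$ with $c_0\ge0$. Put $e=w^*-\bar w$ and $e'=x-\bar w$. Since $\Gamma(\kappa)\ge1$, it suffices to prove $\|e\|^2_{A_U}\le\Gamma(\kappa)\|e'\|^2_{A_U}$.

The vector $g=A_Ue$ is supported on $\mathrm{Supp}(x)\setminus\mathrm{Supp}(w^*)$, and we may assume $g\ne0$. Let $f$ be the restriction of $w^*$ to $\mathrm{Supp}(w^*)\setminus\mathrm{Supp}(x)$. The second set is at least as large as the first, so Definition 2.1 gives $\|f\|\ge\|g\|$.

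The vectors $u_1=f/\|f\|$ and $u_2=g/\|g\|$ are orthonormal. Put $\beta_i=u_i^\top A_U^{-1}u_i$ and $\rho=|u_1^\top A_U^{-1}u_2|$. Evaluating the form $A_U^{-1}$ at $(u_1\pm u_2)/\sqrt2$ gives

$$1+\rho\le(\beta_1+\beta_2)/2\le\kappa-\rho .$$

In particular, $\rho\le(\kappa-1)/2<1$. Now $\|e\|_{A_U}=\sqrt{\beta_2}\,\|g\|$, while

$$\sqrt{\beta_1}\,\|e'\|_{A_U}\ge|u_1^\top e'|=\big|u_1^\top A_U^{-1}g-\|f\|\big|\ge(1-\rho)\|g\|.$$

Therefore

$$\frac{\|e\|_{A_U}}{\|e'\|_{A_U}}\le\frac{\sqrt{\beta_1\beta_2}}{1-\rho}\le\frac{\kappa-\rho}{1-\rho}\le\frac{\kappa+1}{3-\kappa}.$$

Settled runs end at fixed points, so this also proves the upper bound in Theorem 3.4. ∎

### B.2. Proof of Proposition 3.2

Let $x$ attain $\mathrm{OPT}_s$. For $k\ge2$, descent and Lemma A.1 at $w=\hat w$ give

$$Q(w^k)+\tau^2\|w^k\|_0\le\|x-\hat w\|^2+\tau^2s\le\kappa\,\mathrm{OPT}_s+\tau^2s.$$

For sharpness, take $A=\mathrm{diag}(1-\eta,1/\kappa)$, $\hat w=(1,1+\eta)$ and $\tau=s=1$. Both methods stop at $(0,1+\eta)$, whose ratio tends to $\kappa$ as $\eta\downarrow0$. ∎

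### B.3. Proof of Theorem 3.3(1)

Fix $K$ with $\|w^K\|_0\ge s$ and $Q(w^K)>0$. Put $e^k=w^k-\hat w$. Let $\hat x$ retain the $s$ largest entries of $\hat w$ in absolute value, and put $\sigma=\|\hat x-\hat w\|$. Then $\sigma^2\le\kappa\,\mathrm{OPT}_s$.

**Step 1: small weights control the error.** Define $E(\tau)=\sum_{i:\,|\hat w_i|\le2\kappa\tau}\hat w_i^2$. We claim that

$$\|e^k\|\le2\kappa\sqrt{E(\tau_k)}.\tag{7}$$

We have $G(w^{k-1})=\hat w+Me^{k-1}$. If coordinate $i$ survives thresholding, then $e_i^k=(Me^{k-1})_i$. Otherwise $|e_i^k|=|\hat w_i|\le|(Me^{k-1})_i|+\tau_k$. Distinguishing whether $|\hat w_i|>2\kappa\tau_k$, we obtain in all cases

$$\Big(1-\frac1{2\kappa}\Big)|e_i^k|\le|(Me^{k-1})_i|+|\hat w_i|\,\mathbf 1\{|\hat w_i|\le2\kappa\tau_k\}.$$

Hence $(1-\frac1{2\kappa})\|e^k\|\le(1-\frac1\kappa)\|e^{k-1}\|+\sqrt{E(\tau_k)}$. Since $e^1=0$ and $E(\tau_k)$ is nondecreasing, (7) follows by induction.

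**Step 2: a potential.** Let $\Phi_k=Q(w^k)/\tau_k^2+\|w^k\|_0-s$. Lemma A.1 with $x=w^{k-1}$ and with $x=\hat x$ gives

$$\Phi_{k-1}\ge\Phi_k+Q(w^{k-1})(\tau_{k-1}^{-2}-\tau_k^{-2}),\tag{8}$$

$$\tau_k^2\Phi_k\le3\sigma^2+2\|e^{k-1}\|^2.\tag{9}$$

In particular, $\Phi_k\ge\Phi_K\ge Q(w^K)/\tau_K^2>0$ for $k\le K$.

Put $\Lambda=137\kappa^5$ and $\theta=\tau_K\Lambda^{-2\kappa}$. Suppose, for a contradiction, that

$$\theta^2\Phi_K>6\sigma^2.\tag{10}$$

Let $j$ be the first index $j\ge2$ with $\tau_j>\theta$. For $j\le k\le K$, (9) and (10) give $\|e^{k-1}\|^2\ge\tau_k^2\Phi_k/4>0$. Thus $j\ge3$ and $\tau_{j-1}\le\theta$. Write $\chi=\tau_k^2/\tau_{k-1}^2$. By (8) and Bernoulli's inequality,

$$\Phi_{k-1}\ge\Phi_k\Big(1+\frac{\chi-1}{4\kappa}\Big)\ge\Phi_k\,\chi^{1/(4\kappa)}.$$

Multiplying over $j<k\le K$ and using $\tau_j>\theta$ yields

$$\tau_j^2\Phi_j\ge\tau_j^2(\tau_K/\tau_j)^{1/(2\kappa)}\Phi_K\ge\Lambda\theta^2\Phi_K.\tag{11}$$

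**Step 3: counting.** Let $n$ count those of the $s$ largest entries of $\hat w$ that have absolute value at most $\tau_K/2$. If $n>0$, exactly $s-n$ entries of $\hat w$ exceed $\tau_K/2$ in absolute value. At least $s$ entries of $w^K$ exceed $\tau_K$ in absolute value, so $\|e^K\|^2\ge n\tau_K^2/4$. Thus $n\le4\kappa\Phi_K$.

Since $2\kappa\theta\le\tau_K/2$, (10) gives

$$E(\theta)\le\sigma^2+4\kappa^2\theta^2n\le17\kappa^3\theta^2\Phi_K.$$

By (7) and (9),

$$\tau_j^2\Phi_j\le3\sigma^2+8\kappa^2E(\theta)\le(\tfrac12+136\kappa^5)\theta^2\Phi_K,$$

which contradicts (11). So (10) is false, and

$$Q(w^K)\le\tau_K^2\Phi_K\le6\Lambda^{4\kappa}\sigma^2\le6\kappa(137\kappa^5)^{4\kappa}\mathrm{OPT}_s\le(3\kappa)^{20\kappa}\mathrm{OPT}_s.\qquad∎$$

## C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 3.1(2)

Take the pair of Lemma 4.1 and put $d=a-w^{\rm bad}$. For $x=(x',x'')\in\mathbb R^2\times\mathbb R^n$, let $\omega=\mathbf 1^\top x''/\sqrt n$. Define

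$$\|x\|_A^2=\|x'+\eta\omega d\|_{A_0}^2+p(\|x''\|^2-\omega^2),\qquad \hat w=\Big(w^{\rm bad},\frac{\mathbf 1}{\eta\sqrt n}\Big).$$

Fix $\eta>0$ with $(p+r)(1+\eta^2\|d\|^2)<1$. Then $0\preceq A\prec I$. For $2$-sparse $x$ we have $\omega^2\le2\|x\|^2/n$. Since $p-r>1/\kappa$, condition (3) holds for large $n$.

By construction, $Q(w',0)=\|w'-a\|_{A_0}^2$. With $\tau=1$ and $n$ large, the first step produces $(w^{\rm bad},0)$. At this point the gradient entries on the last $n$ coordinates are $O(n^{-1/2})$, so by (6) the map $\mathrm H_1\circ G$ fixes it. Since $t_1=1$, we have $y^2=w^2$, and both methods stay there. The competitor $(w^{\rm good},0)$ shows that the ratio exceeds $R$. ∎

In the two remaining proofs, we discuss only the core, and $o(1)$ refers to $D/D_0\to\infty$. By (4), each step changes the threshold by $o(1)$. All support changes in the core occur at times tending to infinity. From then on, while the iterates are bounded, (1) gives

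$$y^k=w^k+z^k-w^{k-1}+o(1).\tag{12}$$

### C.2. Proof of Theorem 3.3(2)

We use the ratchet (5). All constants in $O(\cdot)$ are absolute. We first fix $\varepsilon$ small, then choose $J$, and finally take $D$ large.

**Step 1: the spectrum.** Put $f^2=\sum_je_{F_j}^2$ and $\rho^2=Ne_B^2+m\sum_je_{T_j}^2$, so that $\|e\|^2=f^2+\rho^2$. The vectors $(\ell_j)_j$ and $(e_{F_j})_j$ differ in norm by at most $\sqrt{J/N+16/m}\,\rho\le5\varepsilon\rho$. Hence, for $e\neq0$,

$$Q\le(1-\varepsilon)(f+5\varepsilon\rho)^2+\rho^2/2\le(1-\varepsilon^2)f^2+(\tfrac12+25\varepsilon)\rho^2<\|e\|^2.$$

Also $\rho^2\le NmQ$ and $f^2\le2\sum_j\ell_j^2+2\rho^2\le4Q+2\rho^2$. So $\|e\|^2\le4NmQ$, and the instance is $8m^2J$-conditioned.

**Step 2: regular vectors.** Let $S_0$ be the whole core. For $j\ge1$, let $S_j$ omit exactly $T_1,\dots,T_j$ and $F_j$. Let $Q_j$ be (5) without the terms $\frac m2e_{T_i}^2$ for $i\le j$. Then $Q-Q_j$ is constant on vectors supported in $S_j$.

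Call a group-constant vector *$j$-regular* if it is supported in $S_j$ and $Q_j=O(\varepsilon^2)h_j^2$. Consider the vector supported in $S_j$ that equals $2h_j$ on the body and the remaining feet, and $h_i$ on each $T_i$ with $i>j$. It has $\ell_i=0$ for all $i$. Therefore

$$Q_j(w_{S_j})\le4\varepsilon^2h_j^2.\tag{13}$$

If $j\ge1$ and $w$ is $j$-regular, bounding the individual terms of $Q_j$ gives

$$w_{T_i}=h_i+O(\varepsilon^2)h_j\ \ (i>j),\qquad w_B,\ w_{F_i}=(2+O(\varepsilon))h_j\ \ (i\ne j).\tag{14}$$

Here $\ell_j$ determines $w_B$, and then $\ell_i$ determines $w_{F_i}$. For $j=0$, (14) holds at $w_{S_0}=\hat w$.

Write $x\approx x'$ if $\|x-x'\|=O(\varepsilon)h_j$. On each trigger, two such group-constant vectors differ by only $O(\varepsilon^2)h_j$. Let $c_j$ equal $h_i/2$ on $T_i$ for $i\le j$, and zero elsewhere. The matrix of $Q_j$ lies between $0$ and $I$, so $\|\frac12\nabla Q_j\|\le\sqrt{Q_j}$. Since $\|M\|\le1$,

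$$G(y)\approx w+c_j\qquad\text{if }w\text{ is }j\text{-regular and }y\approx w.\tag{15}$$

For $j\ge1$ and $0.9h_j\le\tau\le(1+\frac32\varepsilon)h_j$, it follows that $\mathrm H_\tau(G(y))$ has support $S_j$, except that $T_{j+1}$ may be deleted. This trigger survives if $\tau\le(1+\frac12\varepsilon)h_j$ and is deleted if $\tau\ge(1+\frac54\varepsilon)h_j$.

We now prove the following statement by induction on $j=1,\dots,J$.

> $(\mathcal P_j)$ There is a first iteration $k+1$ at which a candidate deletes $T_j$. At that time $w^k$ and $y^k$ equal $w_{S_{j-1}}+o(1)$, and $\tau_{k+1}=(1+O(\varepsilon^2))h_j$.

Statement $(\mathcal P_1)$ holds because the core remains at $\hat w$ until the threshold reaches $h_1$.

**Step 3: changing feet.** Assume $(\mathcal P_j)$ and put $w^\circ=w_{S_{j-1}}$. Obtain $w'$ from $w^\circ$ by zeroing $T_j$. Obtain $\tilde w$ from $w'$ by zeroing $F_j$ and setting $F_{j-1}$ to $w^\circ_B$. References to $F_0$ and $\ell_0$ are omitted when $j=1$.

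At $\tilde w$ we have $\ell_{j-1}=0$ and $\ell_j=2h_j-w_B^\circ+O(\varepsilon^2)h_j=O(\varepsilon)h_j$. The other terms of $Q_j$ are the same as at $w^\circ$. By (13), $\tilde w$ is $j$-regular.

Let $d$ be supported on $F_{j-1}\cup F_j\cup T_j$, with entries $O(h_j)$ and value $\sigma$ on $T_j$. The terms $\ell_i^2$ contribute $O(h_j/N)$ to $Ad$ on the body, and $O(h_j/m)$ on at most three triggers. These contributions have norm $O(\varepsilon)h_j$. On the feet, $(Ad)_{F_i}=(1-\varepsilon)\ell_i(d)$, with $\ell_i$ viewed as a linear form. Hence $y\approx\tilde w+d$ implies

$$G(y)\approx\tilde w+c_j+\sigma\big(2\cdot\mathbf 1_{F_j}-2\cdot\mathbf 1_{F_{j-1}}+\tfrac12\mathbf 1_{T_j}\big).\tag{16}$$

We follow three iterations.

- *Iteration $k+1$.* Each candidate is $w^\circ+o(1)$ or $w'+o(1)$, with the corresponding support, and at least one is of the second kind. Deleting $T_j$ raises $Q$ by at most $mh_j^2/2+O(h_j^2)$, which is less than $m\tau^2$. Thus $w^{k+1}=w'+o(1)$.

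- *Iteration $k+2$.* By (16) with $\sigma=0$, the candidate $v^{k+2}\approx\tilde w$ has support $S_j$. By (12), $y^{k+1}$ is $w'+o(1)$ or $2w'-w^\circ+o(1)$. In the first case, $z^{k+2}\approx\tilde w$ also has support $S_j$. In the second, (16) applies with $\sigma=-h_j$. Then $z^{k+2}$ has support $S_j\cup F_j$ and $\ell_j=(-2+O(\varepsilon))h_j$, so it is rejected. In both cases $w^{k+2}\approx\tilde w$ has support $S_j$.

- *Iteration $k+3$.* The vectors $w^{k+1}$, $w^{k+2}$ and $z^{k+2}$ all vanish on $T_j$. So (16) applies to both $w^{k+2}$ and $y^{k+2}$ with $\sigma=0$. Both candidates have support $S_j$ and are $\approx\tilde w$.

**Step 4: relaxation.** Apply Lemma A.2 with $k_0=k+3$. While both candidates have support $S_j$, part (a) keeps the iterate $w$ $j$-regular, and part (b) gives $y\approx w$. By (15) and induction on the iteration, both supports remain $S_j$ until a candidate deletes $T_{j+1}$.

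If $j<J$, the support size exceeds $s_0$, so the threshold rises and this deletion occurs. Before it occurs, the threshold must pass $(1+\varepsilon/2)h_j$, which takes a number of iterations tending to infinity with $D$. Lemma A.2(a) and (14) now give $(\mathcal P_{j+1})$. The implicit constants do not accumulate, because each stage restarts from (13).

If $j=J$, the support size equals $s_0$ from iteration $k+1$ onwards. The threshold is then constant, and the run settles at $w_{S_J}$. The support size never falls below the target, so the threshold never decreases.

**Step 5: the ratio.** The limit vanishes on $T_J$, so its error is at least $mq^{2J}/2$. Deleting the small padding weights and $mJ+1$ body coordinates from $\hat w$ is feasible, and costs at most $4(mJ+1)+1\le9mJ$. The ratio is therefore at least $q^{2J}/(18J)$. Taking $J=\lfloor\kappa/(8m^2)\rfloor$ proves the claim. ∎

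### C.3. Proof of the lower bounds in Theorem 3.4

Fix $R<\Gamma(\kappa)$, take $p,r,a$ from Lemma 4.1, and put $b=1-p\in(r,0.35]$.

**Step 1: the loop.** For a *force* $\phi\in\mathbb R^2$, define

$$G_\phi(y)=(by_1-ry_2+\phi_1,\ \ by_2-ry_1+\phi_2).$$

The isolated pair has force $\phi^0=A_0a$. At threshold $1$, each of the following states is fixed, with strict inequalities, on an open convex set of forces.

| State | Forces |
|---|---|
| $(0,\phi_2/p)$ | $\Omega_2=\{\phi_2>p,\ \lvert\phi_1-r\phi_2/p\rvert<1\}$ |
| $(0,0)$ | $\Omega_0=\{\lvert\phi_1\rvert<1,\ \lvert\phi_2\rvert<1\}$ |
| $(\phi_1/p,0)$ | $\Omega_1=\{\phi_1>p,\ \lvert\phi_2-r\phi_1/p\rvert<1\}$ |

By (6), $\phi^0\in\Omega_1\cap\Omega_2$. For small $\theta>0$, consider the closed path

$$\phi^0\rightsquigarrow(0,p+\theta)\to(0,p-\theta)\rightsquigarrow(1-\theta,r/p)\to(1+\theta,r/p)\rightsquigarrow\phi^0.$$

The three wavy segments lie in $\Omega_2$, $\Omega_0$ and $\Omega_1$, respectively. Divide them into *short steps* of length at most $\xi$, and treat each straight arrow as one step. Call the resulting points $\phi^0,\dots,\phi^J=\phi^0$. Put $f_j=\phi^j-\phi^{j-1}$, so that $\sum_jf_j=0$.

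**Step 2: the instance.** The core has groups $P_1,P_2$ of size $n$, triggers $T_1,\dots,T_J$ of size $nm$, and one decoupled *spare* coordinate with $A_{ii}=p$. Set $\pi=p$ and $s_0=n+nmJ$. Apart from the spare, and with $e_P=(e_{P_1},e_{P_2})$, define

$$Q/n=\|e_P\|_{A_0}^2-2\sum_je_{T_j}f_j^\top e_P+m\sum_j(1-j\gamma)e_{T_j}^2.$$

Choose $\theta,\ \xi,\ \gamma,\ 1/m,\ D_0/D$ in this order, each sufficiently small in terms of the pair and the earlier choices. The implicit constant in an error term may depend on earlier parameters, but never on $n$. The cross terms have operator norm $O(m^{-1/2})$, so $I/\kappa\preceq A\prec I$.

Set $\hat w_P=a$, and give the spare a weight $h=1+o(1)$ that is fixed in Step 3. The error vector minimizing $Q$ subject to $e_{P_1}=-a_1$ does not depend on the trigger weights, and it is $O(1/m)$ on the triggers. We can therefore choose $\hat w_{T_j}=h+O(1/m)$ so that this minimizer has value exactly $h$ on every trigger.

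Up to $O(1/m)$, the gradient step at a bounded vector $y$ is

$$G(y)_P=G_\phi(y_P)\ \text{ with }\ \phi=\phi^0+\sum_jy_{T_j}f_j,\qquad G(y)_{T_j}=1+j\gamma(y_{T_j}-1).\tag{17}$$

By (12), Lemma A.3 applies, with small additive errors, to each surviving trigger. It also applies to a sole surviving member of the pair. We suppress these errors in the computations for the pair. Each comparison with the threshold has a positive margin that is fixed before the errors are made small.

**Step 3: the rising phase.** If $a_1=0$, the core stays at $\hat w$ until the threshold reaches $h$.

Suppose $a_1>0$. When the threshold reaches $a_1$, both candidates delete $P_1$. Then $w_P=(0,a_2)$ and $y_P=(-a_1,a_2)$. The next two gradient steps, at $w$ and at $y$, are

$$(pa_1,\ a_2+ra_1)\qquad\text{and}\qquad((p-b)a_1,\ a_2+2ra_1).$$

Only $P_2$ survives in either. Apply Lemma A.3 with $\bar w=a_2+ra_1/p$. Initially $V\le(p+4b)r^2a_1^2<4r^2a_1^2$. Hence later gradient steps on $P_2$ are at least $\bar w-2ra_1\sqrt{b/p}\ge a_2$. Using $r<b$, their absolute values on $P_1$ are strictly below

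$$a_1\big(p-r^2/p+2r\sqrt{b/p}\big)\le a_1(p+b)=a_1.$$

So $P_1$ stays deleted, $P_2$ survives, and the triggers stay at $1+O(1/m)$ until one is deleted.

In both cases the support size is now $s_0+1$. By (4), the thresholds follow a geometric sequence that does not depend on $h$. Choose $h$ midway between two consecutive terms enclosing $1$. Their gap is $\Theta(1/D)$, and reaching them takes $\Omega(D)$ steps. By Lemma A.2(a), the trigger values are by then exponentially close to $h$. Thus both candidates delete all triggers and the spare in the same iteration.

At the next iteration, $y_{T_j}=-1+o(1)$ for all $j$, and afterwards $y_{T_j}=0$. Since $\sum_jf_j=0$, the force remains $\phi^0$. The support size is now below $s_0$, so the threshold falls. It will stay at $1-O(J\gamma)>p$, so the spare never returns.

**Step 4: the triggers return in order.** Suppose that $T_1,\dots,T_{j-1}$ have returned and that the pair has the support assigned to $\phi^{j-1}$. By (17), a candidate first restores $T_j$ when $\tau=1-j\gamma+O(1/m)$. The waiting time tends to infinity with $D/D_0$, so by Lemma A.2(a), $w$ and $y$ are then within $o(1)$ of equilibrium on each group.

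Restoring $T_j$ changes $\mathcal L_\tau/(nm)$ by

$$\tau^2-(1-j\gamma)(1-j^2\gamma^2)+O(1/m)=-j\gamma(1-j\gamma)^2+O(1/m)<0.$$

So the accepted candidate restores it. Up to $O(J\gamma)$, the next value of $y_{T_j}$ is $1$ or $2$, and all later values of $w_{T_j}$ and $y_{T_j}$ are $1$. By (17), $T_j$ survives from now on. The pair therefore feels the force $\phi^j$, except that the first $z$-update may feel $2\phi^j-\phi^{j-1}$. There are three cases.

- *A short step.* The wavy segments are compact subsets of the sets $\Omega_i$. By Lemma A.3, the pair stays within $O(\xi)$ of its assigned state, so its support does not change.

- *The step to $(0,p-\theta)$.* The pair starts at $(0,1+\theta/p)$. Both gradient steps have first entry $-r+O(\theta)$ and a positive second entry of at most $1-\theta(1-b/p)<1$. So both candidates vanish on the pair. Next $y_P=(0,-1)+O(\theta)$, and its gradient step $(r,p-b)+O(\theta)$ is also thresholded to zero. The pair then stays at zero.

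- *The step to $(1+\theta,r/p)$.* The pair starts at zero. Each gradient step has first entry $1+\theta$ or $1+3\theta$, and second entry $r/p<1$. So both candidates restore only $P_1$. Now $w_{P_1}=1+O(\theta)$, $y_{P_1}=2+O(\theta)$ and $V=b/p+O(\theta)$. By Lemma A.3, these and all later values of $w_{P_1}$ and $y_{P_1}$ lie in $(0,2/p)$. The gradient steps then exceed $1$ on $P_1$ and have absolute value at most $r/p<1$ on $P_2$. So exactly $P_1$ survives.

By induction, all triggers return. The support size is below $s_0$ until $T_J$ returns and equals $s_0$ afterwards. By Lemma A.2(a), the run settles, and $P_2$ is deleted in the limit.

**Step 5: the ratio.** The limiting error is at least $n(\Delta a_2^2/p-O(m^{-1/2}))$. A feasible competitor uses $w^{\rm good}$ on the pair, keeps the dense trigger weights, and deletes the spare and the small padding weights. Its error is at most $n\Delta a_1^2/p+2$. By (6), the ratio exceeds $R$ for large $m$ and $n$. This proves part 1.

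If $\kappa>3$, take $a_1=0$. The ratio is then $\Omega(n)$. All estimates on group values were uniform in $n$, so $D/D_0$ can be a fixed large constant. Hence $D=O(n)$, which proves part 2. ∎
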